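\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,a4wide}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Learning OR Circuits of Unbounded Fan-in in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one of the simplest latent variable models for binary data, each observed
bit is the OR of some independent hidden bits. Kearns et al.\ showed in 1994
that such distributions can be learned in polynomial time when every gate has
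constant fan-in. Their method recovers the distribution exactly, and this
takes superpolynomially many samples once the fan-in is logarithmic. We give
an algorithm, \emph{Trace Matching}, that needs no restriction on the fan-in,
the number of hidden bits or the wiring. If there are $n$ outputs and the
hidden bits are active with unknown probabilities of at least $\beta$, it
learns the distribution to total variation error $\epsilon$ in time
$(2n/\epsilon)^{O(1/\beta)}$. In particular, all OR circuits on fair coins can
be learned with a generator in polynomial time. The algorithm fits the circuit
only on those sets of outputs that vanish together in typical observations.
The main step of the analysis shows that what it gets wrong elsewhere remains
rare under the fitted model.
\end{abstract}

\section{Introduction} \label{section:intro}
We study distributions generated by one layer of OR gates. There are $m$
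hidden factors. Factor $j$ has a set $C_j\subseteq[n]=\{1,\ldots,n\}$ of
outputs and is active with probability $p_j$, independently of the others. An
output equals 1 if it belongs to some active factor. It is convenient to
record an observation by its set of zeros,
\begin{equation} \label{eq:model}
 Y=[n]\setminus\bigcup_{j\text{ active}}C_j .
\end{equation}
We receive independent copies of $Y$ and a lower bound $\beta\le\min_jp_j$,
but we are not told $m$, the sets $C_j$ or the probabilities $p_j$. Writing
$\pr$ for the law of $Y$, we want an efficient sampler, or \emph{generator},
for a distribution $\mathbb{Q}$ with
\begin{equation} \label{eq:goal}
 \TV(\pr,\mathbb{Q})\le\epsilon .
\end{equation}

The case $p_j=1/2$ appears in the paper of \citet{kearns94} that introduced the
computational study of distribution learning. They showed that evaluating the
probability of an observation is \#P-hard, which is the reason for asking for a
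generator. They also showed that the distribution can be learned exactly in
polynomial time if the \emph{fan-in}, the number of factors containing any one
output, is bounded by a constant. To our knowledge, the case of unbounded
fan-in has remained open.

Model \eqref{eq:model} is also known as a Boolean factor model, or as binary
independent component analysis \citep{nguyen11}, and it is the noisy-OR network
with deterministic edges. The algorithms with guarantees for noisy-OR networks
restrict the graph. They assume bounded fan-in \citep{kearns98}, a known
structure \citep{halpern13}, quartets of outputs that single out each factor
\citep{jernite13}, or conditions satisfied by random networks \citep{arora17}.
Identifiability of Boolean factor models is studied by \citet{lin26}. All of
this work aims at the underlying structure or parameters.

One might hope to reduce the general problem to exact learning, since an output
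with fan-in much larger than $\log(n/\epsilon)$ is almost always 1 and can be
dropped. The following example shows that this does not give polynomial time.
Take $r\ge2$ outputs and fair coins, and let $w=2^{r-1}$. One circuit has a
factor for each subset of odd size, and another has a factor for each nonempty
subset of even size. In both, give each output $w/2$ further factors of its
own, so that the fan-in is $w$. A proper subset $I$ of the outputs meets
equally many factors in the two circuits, so they agree on
$\pr(I\subseteq Y)$. They disagree for $I=[r]$, but there both probabilities
are at most $2^{-rw/2}$. By inclusion--exclusion, telling them apart takes
$2^{\Omega(w\log w)}$ samples. For $w$ of order $\log n$, this is
$n^{\Omega(\log\log n)}$.

Nor can such differences be ignored. Replace each output by a group of
$2^{w/2}$ copies, each with its own private factors. Any set $I$ on which the
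circuits disagree still has $\pr(I\subseteq Y)\le2^{-rw/2}$. Yet the
probabilities that every group contains a zero now differ by at least
$2^{-w-r}$. A learner must therefore pool evidence over many patterns that are
individually too rare to be seen, and it must succeed without recovering the
circuit.

We describe an algorithm that does this in Section~\ref{section:algorithm}, and
state its guarantee in Section~\ref{section:complexity}.
Section~\ref{section:closed} explains how the evidence is pooled, and
Section~\ref{section:stability} explains why the remaining ambiguity is
harmless. Section~\ref{section:discussion} contains a short discussion. The
proofs are in the appendix.

\section{Trace Matching} \label{section:algorithm}
Let $\mu$ assign nonnegative weights to the nonempty subsets of $[n]$. We write
$\pr_\mu$ for the model in which each set $C$ is active with probability
$1-e^{-\mu(C)}$. With $H_I=\{C:C\cap I\ne\emptyset\}$ and $H_i=H_{\{i\}}$, we
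have
\begin{equation} \label{eq:avoid}
 \pr_\mu(I\subseteq Y)=e^{-\mu(H_I)} .
\end{equation}
The intersection of independent draws from $\pr_\mu$ and $\pr_\sigma$ has law
$\pr_{\mu+\sigma}$. We let $x_g(C)=\one_{\{g\in C\}}$ and
$x_I=\prod_{g\in I}x_g$. For a multilinear polynomial $f$ in these variables,
we put $\mu[f]=\sum_C\mu(C)f(C)$, and $\|f\|$ is the sum of the absolute values
of its coefficients. This norm is submultiplicative.

Our parameters are
\[
 k=\max\{k_0,\lceil\log(8n/\epsilon)/\beta\rceil\},\qquad
 \rho=\frac1{4k},\qquad \xi=e^{-Ak},
\]
where $k_0\ge2$ and $A\ge1$ are absolute constants fixed in the appendix. Note
that $8n/\epsilon\le e^k$ and $1/\beta\le k$.

We begin by estimating each $\pr(i\in Y)$ to within $\epsilon/(8n)$, and we
drop output $i$ if the estimate is below $\epsilon/(4n)$. Our generator sets
the dropped outputs to 1, at a cost of at most $\epsilon/2$ in
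\eqref{eq:goal}. From now on $[n]$ denotes the remaining outputs. Their law is
$\pr_\lambda$, where $\lambda(C)$ is the sum of $-\log(1-p_j)$ over the factors
whose remaining outputs form the set $C$. We call the sets with $\lambda(C)>0$
\emph{atoms}. By \eqref{eq:avoid},
\begin{equation} \label{eq:weights}
 \lambda(C)\ge\beta\ \text{ for every atom }C,\qquad
 \lambda(H_i)\le\beta k\ \text{ for every }i .
\end{equation}
Hence the family $\cA_i$ of atoms containing $i$ has at most $k$ members.

The \emph{trace} of a set $C$ on $y\subseteq[n]$ is $C\cap y$. For a weight
vector $\mu$, define
\[
 \mu|_y(T)=\sum_{C:\,C\cap y=T}\mu(C),\qquad\emptyset\ne T\subseteq y .
\]
Under $\pr_\mu$, the set $Y\cap y$ is generated by the weights $\mu|_y$. We
will look for weights $\nu$ such that $\nu|_Y$ is close to $\lambda|_Y$ for a
typical observation $Y$. This is a convex requirement, provided we have a list
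of sets on which to place the weights.

To obtain the list, consider the matrices
$M_i=\sum_{C\in\cA_i}\lambda(C)\one_C\one_C^T$. Each has rank at most $k$, and
its entries $\lambda[x_ix_gx_h]$ can be estimated through \eqref{eq:avoid}. We
compute symmetric matrices $\hat M_i$ satisfying
\begin{equation} \label{eq:Mhat}
 M_i\preceq\hat M_i\preceq M_i+\beta\rho^2\,\mathrm{Id},
\end{equation}
and call a nonempty set $C$ a \emph{candidate} if
$\beta\one_C\one_C^T\preceq\hat M_i$ for every $i\in C$.

Algorithm~\ref{alg:1} gives the full procedure for failure probability
$\delta$. It uses a \emph{trace reader}, constructed in
Section~\ref{section:closed}. Given $y$, the reader either declines or returns
$\lambda|_y$ to within $\xi$ in the $\ell_1$ norm.

\begin{algorithm}[ht]
\caption{Trace Matching} \label{alg:1}
\begin{algorithmic}
\STATE Drop the outputs that are rarely zero.
\STATE Compute the list $\cC_0$ of candidates, and build the trace reader.
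\STATE Draw
 $N=\lceil\xi^{-1}\{|\cC_0|\log(1+k|\cC_0|/\xi)+\log(4/\delta)\}\rceil$
 fresh observations $y_1,\ldots,y_N$. Let $\hat\lambda_s$ be the reader's
 answer on $y_s$, if there is one.
\STATE Let $\cK$ be the polytope of weights $\mu\ge0$ on $\cC_0$ such that
 $\mu(H_i)\le k$ for all $i$, and $\|\mu|_{y_s}-\hat\lambda_s\|_1\le\xi$ for
 all answered $s$.
\FOR{$C\in\cC_0$}
 \STATE Find $\mu^C\in\cK$ maximising the weight of $C$. Call $C$
 \emph{heavy} if $\mu^C(C)\ge\beta$.
\ENDFOR
\RETURN $\pr_\nu$, for any $\nu\in\cK$ supported on the heavy candidates.
\end{algorithmic}
\end{algorithm}

A heavy candidate need not receive a large weight in $\nu$. It is only required
to have a large weight in some solution consistent with the data. This weak
form of \eqref{eq:weights} can be enforced by linear programming, and it is all
that the analysis needs.

\section{Computational complexity} \label{section:complexity}
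Our main result is the following.

\begin{thm} \label{thm:main}
There is an absolute constant $c$ with the following property. Let
$\beta\in(0,1]$ and $\epsilon,\delta\in(0,1)$, and consider any model
\eqref{eq:model} with $p_j\ge\beta$ for all $j$. With probability at least
$1-\delta$, Algorithm~\ref{alg:1} returns a generator satisfying
\eqref{eq:goal}, using time and samples at most
\[
 (2n/\epsilon)^{c/\beta}\,\log^c(e/\delta).
\]
\end{thm}

The bound does not involve the number of factors, and the generator is itself a
layer of OR gates on independent biased bits. Taking $\beta=1/2$ removes the
fan-in restriction from the class of \citet{kearns94}.

\begin{cor}
The distributions generated by $n$ OR gates of arbitrary fan-in on independent
fair coins can be learned with a generator, to total variation error
$\epsilon$, in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.
\end{cor}

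We will call a step \emph{efficient} if its time and sample size are at most
$2^{O(k)}$ times a polynomial in $\log(e/\delta)$. The statements below take
\eqref{eq:weights}, and the success of the earlier steps, as given.

\paragraph{The number of candidates.}
A subspace of dimension $k$ contains at most $2^k$ binary vectors, a fact used
for binary matrix factorisation by \citet{slawski13}. An approximate version
bounds the size of our list.

\begin{lem} \label{lem:candidates}
With probability at least $1-\delta/4$, matrices satisfying \eqref{eq:Mhat} and
the list $\cC_0$ are computed efficiently. Every atom is a candidate, and
$|\cC_0|\le n2^k$. If a candidate $C$ contains $i$, then $\one_C$ is within
Euclidean distance $\rho$ of the column space of $M_i$.
\end{lem}

\paragraph{The accuracy of the traces.}
The constraints that define $\cK$ carry over to new observations.

\begin{lem} \label{lem:generalise}
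We have $\lambda\in\cK$, so every atom is heavy and $\nu$ exists. With
probability at least $1-\delta/4$, every $\mu\in\cK$ satisfies
\[
 \pr_\lambda\big(\|\mu|_Y-\lambda|_Y\|_1>4\xi\big)\le2\xi .
\]
\end{lem}

\section{Reading traces using closed sets} \label{section:closed}
Formula \eqref{eq:avoid} gives access to $\lambda(H_I)$ only when $I$ itself is
seen reasonably often, and a typical observation may have many subsets that are
not. We get around this by merging all the sets that look the same from one
output.

Fix $i$, and for $I\subseteq[n]$ define
\[
 J(I)=\cA_i\cap H_I,\qquad
 \cl(I)=\{g:J(\{g\})\subseteq J(I)\},\qquad
 r(I)=\lambda\big(\cA_i\setminus J(I)\big).
\]
We have $J(\cl(I))=J(I)$, and there are at most $2^k$ \emph{closed} sets
$\cl(I)$. We explore them in the manner of frequent closed itemset search
\citep{pasquier99}, although our notions of closure and frequency are
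different.

We grow a directed graph on closed sets from the root $\cl(\emptyset)$. To
\emph{expand} a vertex $F$ is to add, for each $g\notin F$, an edge labelled $g$
from $F$ to $\cl(F\cup\{g\})$. Let $E_F$ be the event that $F$ can be reached
from the root along edges of the current graph whose labels all lie in $Y$.
This event can be recognised in the data, and it pools all known ways of
reaching $F$. For any outputs $g$ and $h$, possibly equal, we show in the
appendix that
\begin{equation} \label{eq:ratio}
 \pr_\lambda\big(i\in Y\,\big|\,E_F,\ \{g,h\}\subseteq Y\big)
 =e^{-r(F\cup\{g,h\})} .
\end{equation}
These values determine the edges leaving $F$. We may therefore expand $F$
whenever $E_F$ is not too rare, and stop when it is. Because there are few
closed sets, the vertices at which we stop are rarely reached.

\begin{thm} \label{thm:reader}
With probability at least $1-\delta/4$, one can efficiently construct a
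deterministic procedure with the following properties. On any $y\subseteq[n]$,
it runs in time $2^{O(k)}$ and either declines or returns $\lambda|_y$ with
$\ell_1$ error at most $\xi$. It declines $Y\sim\pr_\lambda$ with probability at
most $\xi$.
\end{thm}

\section{Stability of rare patterns} \label{section:stability}
It remains to pass from traces to total variation. Let
$\lambda_t=(1-t)\lambda+t\nu$. Activating an additional set changes $Y$ only
through its trace on $Y$, and this gives
\begin{equation} \label{eq:path}
 \TV(\pr_\lambda,\pr_\nu)\le
 \int_0^1\E_{\lambda_t}\big\|\nu|_Y-\lambda|_Y\big\|_1\,dt .
\end{equation}
Lemma~\ref{lem:generalise} controls the integrand only at $t=0$. As $t$ grows,
errors on rare patterns could make those same patterns more frequent, which
would in turn expose more errors.

To measure this effect, call a nonempty set $I$ \emph{bad} if
$|\mu[x_I]-\lambda[x_I]|>4\xi$ for $\mu=\nu$, or for $\mu=\mu^C$ with $C$ heavy.
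Let $B_d$ be the family of sets $y$ that have a bad subset of size at most $d$.
Applying Lemma~\ref{lem:generalise} to each of these weight vectors gives
\begin{equation} \label{eq:eta}
 \pr_\lambda(B_d)\le\eta:=2\xi(1+n2^k)\qquad\text{for every }d .
\end{equation}
Let $d_0$ be a sufficiently large absolute constant, and let $D$ be the least
number in the sequence $d_0,2d_0,4d_0,\ldots$ that is at least
$1+2\log_2(k+1)$. It will be enough to control $B_D$. A direct argument gives
$\pr_{\lambda_t}(B_D)\le e^{Dk}\eta$, which returns us to a cost of
$2^{O(k\log k)}$. The next result removes the logarithm.

\begin{thm} \label{thm:stability}
If \eqref{eq:eta} holds, then $\pr_{\lambda_t}(B_D)\le2^{O(k)}\eta$ for all
$t\in[0,1]$. The implied constant does not depend on $A$.
\end{thm}

The proof doubles the size of the patterns at each stage, using the following
comparison.

\begin{lem} \label{lem:compare}
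Let $d_0\le d\le D$, $y\notin B_d$ and $h\in[0,1]$. Then
\[
 \pr_{h\nu}(Y\cap y\in B_{2d})\le e^{k/d^3}\,\pr_{h\lambda}(Y\cap y\in B_{2d}).
\]
\end{lem}

Behind the lemma is a dichotomy for the traces of heavy candidates on $y$. Some
can be approximately picked out by a polynomial of low degree, and these have
almost the same weight in the two models. The outputs in $y$ cut out only a few
different subfamilies of the others. For such a system, the probability of a
union of patterns is determined by a second moment, up to a factor that we can
afford. The two models nearly agree on this second moment.

\section{Discussion} \label{section:discussion}
We have shown that a layer of OR gates can be learned in polynomial time
whatever its wiring, even though the circuit cannot be recovered from
polynomially many samples. The activation probabilities may be unknown and
unequal, as long as they are bounded below by a constant.

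The exponent $c$ in Theorem~\ref{thm:main} is large, and we have not tried to
reduce it. The fitted model may have more factors than the true one, and some
of its probabilities may be smaller than $\beta$. The lower bound $\beta$ is
used to limit the number of atoms through an output, to compute closures
exactly, and to define heavy candidates. We do not know whether the dependence
on $1/\beta$ can be made polynomial. Edges that fail at random are also outside
the scope of our analysis.

\section{Appendix}
We start with two elementary facts. The first is a version of the partial
identification argument of \citet{wigderson12}. The second uses a basis of
maximal volume, as in \citet{awerbuch04}.

\begin{lem} \label{lem:interp}
Let $T$ belong to a family of at most $s$ subsets of $y$. There is a polynomial
$f$ in $(x_g)_{g\in y}$ that equals 1 at $T$ and 0 at the other members, with
$\deg f\le\log_2s$ and $\|f\|\le(2s)^{\log_2s}$. It has integer coefficients
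and can be computed in time $s^{O(\log s)}\,\mathrm{poly}(n)$.
\end{lem}
\begin{proof}
We use induction, taking $f=1$ for a family with one member. For each $g$,
choose $\ell_g\in\{x_g,1-x_g\}$ that equals 1 on at most half of the family. If
$\ell_g(T)=1$ for some $g$, multiply $\ell_g$ by the polynomial for $T$ in the
subfamily on which $\ell_g=1$. At most one member has $\ell_g=0$ for all $g$.
For that member, take 1 minus the sum of the polynomials of the others. Passing
from $s/2$ to $s$ adds at most 1 to the degree and multiplies the norm by at
most $2s$.
\end{proof}

\begin{lem} \label{lem:rank}
Suppose a binary matrix is within $\rho$, entry by entry, of a real matrix of
rank at most $k$. Then it has a set of at most $k$ rows such that any two
columns that agree on these rows are identical.
\end{lem}
\begin{proof}
Among the rows of the real matrix, choose a basis of the row space with maximal
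volume. By Cramer's rule, every row is a combination of these with coefficients
in $[-1,1]$. If two binary columns agree on the chosen rows, the corresponding
real columns differ there by at most $2\rho$, and hence by at most $2k\rho$ in
every row. The binary columns then differ by at most $2(k+1)\rho<1$ in every
row.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:candidates}.}
By inclusion--exclusion, each entry of $M_i$ is a signed sum of at most seven
values $\lambda(H_I)$ with $|I|\le3$. For these sets
$\pr_\lambda(I\subseteq Y)\ge e^{-3k}$. So \eqref{eq:avoid} and Hoeffding's
inequality efficiently give a symmetric estimate of $M_i$ with entrywise error
at most $\beta\rho^2/(2n)$. Adding $(\beta\rho^2/2)\,\mathrm{Id}$ gives
\eqref{eq:Mhat}. Every atom is a candidate by \eqref{eq:weights}.

Fix $i$ and $l\le n$, and let $M$ and $\hat M$ be the leading $l\times l$ blocks
of $M_i$ and $\hat M_i$. Suppose $v\in\{0,1\}^l$ satisfies
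$\beta vv^T\preceq\hat M$, and let $u$ be its projection onto the kernel of
$M$. Then
\[
 \beta\|u\|_2^4=\beta(u^Tv)^2\le u^T\hat Mu\le\beta\rho^2\|u\|_2^2,
\]
so $v$ is within $\rho$ of the column space of $M$. Apply Lemma~\ref{lem:rank}
to the matrix having all such $v$ as its columns. This shows that there are at
most $2^k$ of them. The condition is inherited by prefixes, so we can list these
vectors for $l=1,\ldots,n$ in turn, testing the two extensions of each vector
in the previous list. The candidates are read off from the final lists for
$i=1,\ldots,n$. \qed

\paragraph{Derivation of \eqref{eq:ratio}.}
Let $G=\cl(F\cup\{g,h\})$. The labels on any path from the root to $F$ form a
set $I\subseteq F$ with $J(I)=J(F)$. Hence the event
$E_F\cap\{\{g,h\}\subseteq Y\}$ forces every atom in $J(G)$ to be inactive.
This event is also determined by $Y\cap G$. The atoms in $\cA_i\setminus J(G)$
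do not meet $G$, so their states are independent of the event. Given the event,
$i\in Y$ holds exactly when all of these atoms are inactive, which has
probability $e^{-r(G)}=e^{-r(F\cup\{g,h\})}$. \qed

\paragraph{Proof of Theorem~\ref{thm:reader}.}
Put $\tau=\xi/(n2^{k+1})$ and
\[
 \xi'=\frac{\beta\xi}{16nk^2(4k)^{\log_2(2k)}} .
\]
Both are at least $2^{-O(k)}$. All values of $r$ will be estimated to within
$\xi'$.

Fix $i$. We have $h\in\cl(I)$ if and only if $r(I\cup\{h\})=r(I)$, and
otherwise these values differ by at least $\beta$. Our estimates therefore
determine closures exactly. The root is found from
$\pr_\lambda(i\in Y)=e^{-r(\emptyset)}$ and
$\pr_\lambda(i\in Y\mid h\in Y)=e^{-r(\{h\})}$.

We proceed in rounds, using fresh samples for each estimate. In each round,
estimate $\pr_\lambda(E_F)$ to within $\tau/2$ for all unexpanded vertices $F$.
If every estimate is below $3\tau/2$, stop. Otherwise choose a vertex $F$ whose
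estimate is at least $3\tau/2$, so that $\pr_\lambda(E_F)\ge\tau$. Conditioning
on $\{g,h\}\subseteq Y$ makes some atoms inactive and leaves the others
unchanged, which can only make $E_F$ more likely. The conditioning event in
\eqref{eq:ratio} thus has probability at least $\tau e^{-2k}$, and the
conditional probability itself is at least $e^{-k}$. So we can efficiently
estimate $r(F\cup\{g,h\})$ for all $g$ and $h$. This lets us expand $F$ and
store an estimate of $r$ at each new vertex.

There are at most $2^k$ expansions for each $i$. By Hoeffding's inequality and
a union bound, an efficient sample size makes all estimates accurate with
probability at least $1-\delta/4$.

The reader declines $y$ if, for some $i$, an unexpanded vertex can be reached
using labels in $y$. By the stopping rule, this has probability at most
$n2^k\cdot2\tau=\xi$. Suppose $y$ is not declined. For any $I\subseteq y$, we
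can follow the elements of $I$ from the root, skipping those already in the
current vertex, and arrive at $\cl(I)$. There we read an estimate of
\[
 r(I)=\lambda\Big[x_i\prod_{g\in I}(1-x_g)\Big].
\]
By linearity, we obtain $\lambda[x_if]$ to within $2^{\deg f}\|f\|\xi'$ for any
polynomial $f$ in $(x_g)_{g\in y}$.

We now recover the traces one coordinate at a time, as in the reconstruction of
coverage functions by \citet{chakrabarty12}. Let $i\in y$, and suppose we know
the distinct traces of the members of $\cA_i$ on the first $l$ elements of $y$.
Their traces on the first $l+1$ elements lie among at most $2k$ extensions. For
each extension take the polynomial $f$ of Lemma~\ref{lem:interp}. Then
$\lambda[x_if]$ is the total weight of the atoms in $\cA_i$ with that trace. It
is either 0 or at least $\beta$, and we know it to within $\beta\xi/(8nk)$, so
we can decide which extensions occur. At the end we know the nonzero values
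$\lambda|_y(T)$ with $T\ni i$ to the same accuracy. Reading each $T$ from its
least element gives at most $nk$ values, with total error at most $\xi$. \qed

\paragraph{Proof of Lemma~\ref{lem:generalise}.}
The first claim follows from \eqref{eq:weights}, Lemma~\ref{lem:candidates} and
Theorem~\ref{thm:reader}. For the second, consider the grid of vectors in
$[0,k]^{\cC_0}$ whose coordinates are multiples of $\xi/|\cC_0|$. For a grid
point $\mu_0$, let $W(\mu_0)$ be the family of sets $y$ that are not declined
and satisfy $\|\mu_0|_y-\lambda|_y\|_1>3\xi$. By the choice of $N$, with
probability at least $1-\delta/4$ the sample meets every $W(\mu_0)$ whose
probability is at least $\xi$.

Suppose some $\mu\in\cK$ violates the claim, and take a grid point with
$\|\mu-\mu_0\|_1\le\xi$. Taking traces does not increase the $\ell_1$ norm, so
$W(\mu_0)$ has probability at least $2\xi-\xi$. Hence some answered $y_s$ has
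$\|\mu|_{y_s}-\lambda|_{y_s}\|_1>2\xi$. This contradicts $\mu\in\cK$. \qed

\medskip
We turn to the results of Section~\ref{section:stability}. For $d_0\le d\le D$,
write $\zeta=d^{-6}$. We choose the constants in the order $d_0$, $k_0$, $A$.
Since $D=O(\log k)$, $\beta\ge1/k$ and $\xi\le e^{-k}$, we can choose $k_0$ so
that $8\cdot81^d\xi\le\beta\zeta$ for all these $d$. Now let $y\notin B_d$, and
let $f$ be a polynomial in $(x_g)_{g\in y}$ with no constant term, with
$\deg f\le d$ and $\|f\|\le2\cdot81^d$. Then
\begin{equation} \label{eq:match}
 |\mu[f]-\lambda[f]|\le4\xi\|f\|\le\beta\zeta
 \qquad\text{for $\mu=\nu$, and for $\mu=\mu^C$ with $C$ heavy.}
\end{equation}
We will also use the fact that, for weights $\mu,\sigma\ge0$ with
$\sigma(H_i)\le s$ for all $i$,
\begin{equation} \label{eq:thin}
 \pr_{\mu+\sigma}(B_d)\le\pr_\mu(B_d)\le e^{ds}\,\pr_{\mu+\sigma}(B_d)
 \qquad\text{for every }d.
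\end{equation}
Indeed, intersecting with a draw from $\pr_\sigma$ creates no bad subset, and it
preserves a given set of size at most $d$ with probability at least $e^{-ds}$.
The same holds when all sets are restricted to $y$.

\begin{lem} \label{lem:structure}
Let $d_0\le d\le D$ and $y\notin B_d$. The nonempty traces on $y$ of the heavy
candidates can be partitioned into families $\cS$ and $\cR$ such that
\begin{itemize}
\item[(a)] $|\nu|_y(T)-\lambda|_y(T)|\le4\zeta\,\lambda|_y(T)$ for every
$T\in\cS$;
\item[(b)] for each $i\in y$, the families $\cR_{ig}=\{T\in\cR:i,g\in T\}$ take
at most $(e/\zeta)^{\zeta k}$ different values as $g$ ranges over $y$.
\end{itemize}
\end{lem}
\begin{proof}
Place $T$ in $\cS$ if there is a polynomial $f$ in $(x_g)_{g\in y}$ with no
constant term such that
\begin{equation} \label{eq:isolate}
 \deg f\le d/4,\qquad\|f\|\le2^d,\qquad f(T)=1,\qquad
 \sum_{U\ne T}\lambda|_y(U)f(U)^2\le\beta\zeta .
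\end{equation}
Let $\cR$ consist of the other traces.

(a) Let $T\in\cS$ with polynomial $f$, and write $a=\lambda|_y(T)$. If $C$ is a
heavy candidate with trace $T$, then \eqref{eq:match} gives
$\beta\le\mu^C[f^2]\le a+2\beta\zeta$. Thus $a>0$, and so $a\ge\beta$ by
\eqref{eq:weights}. In the same way,
\[
 \nu|_y(T)\le\nu[f^2]\le a+2\beta\zeta\le(1+2\zeta)a .
\]
For the lower bound, let $C'$ be any heavy candidate whose trace is not $T$.
Choose $g\in y$ and $\ell\in\{x_g,1-x_g\}$ with $\ell(C')=1$ and $\ell(T)=0$.
Then
\[
 \beta f(C')^2\le\mu^{C'}[f^2\ell]\le\lambda[f^2\ell]+\beta\zeta\le2\beta\zeta .
\]
Since $\nu$ is supported on heavy candidates, it follows that
$\nu[f^4]\le\nu|_y(T)+2\zeta\,\nu[f^2]$. On the other hand,
$\nu[f^4]\ge\lambda[f^4]-\beta\zeta\ge(1-\zeta)a$. Hence
\[
 \nu|_y(T)\ge\{1-\zeta-2\zeta(1+2\zeta)\}a\ge(1-4\zeta)a .
\]

(b) Fix $i\in y$. Consider the binary matrix with a row for each $T\in\cR$
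containing $i$, a column for each $g\in y$, and entries $x_g(T)$. We claim that
no family $\mathcal{X}$ of at least $\zeta k$ rows is shattered by the columns.

Suppose otherwise. Then for every $\sigma\in\{-1,1\}^{\mathcal{X}}$ there is an
output $g_\sigma\in y$ with $2x_{g_\sigma}(T)-1=\sigma_T$ for all
$T\in\mathcal{X}$. With $\sigma$ uniformly distributed, define the linear
polynomials
\[
 \phi_T=\E_\sigma\{\sigma_T(2x_{g_\sigma}-1)\},\qquad T\in\mathcal{X}.
\]
We have $\phi_T(T)=1$ and $\|\phi_T\|\le2$. The functions
$\sigma\mapsto\sigma_T$ are orthonormal, so Bessel's inequality gives
$\sum_{T\in\mathcal{X}}\phi_T(U)^2\le1$ for every set $U$. By
\eqref{eq:weights}, some $T\in\mathcal{X}$ therefore satisfies
\[
 \sum_{U\ni i}\lambda|_y(U)\phi_T(U)^2
 \le\frac{\beta k}{|\mathcal{X}|}\le\frac\beta\zeta .
\]
Each nonzero weight in this sum is at least $\beta$. So at most $4/\zeta$ sets
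$U\ni i$ have both $\lambda|_y(U)>0$ and $|\phi_T(U)|>1/2$. By
Lemma~\ref{lem:interp}, there is a polynomial $\psi$ that equals 1 at $T$ and 0
at all of these sets other than $T$, with $\deg\psi=O(\log d)$ and
$\|\psi\|\le e^{O(\log^2d)}$. Put $f=x_i\psi\phi_T^s$. Then $f(T)=1$ and
\[
 \sum_{U\ne T}\lambda|_y(U)f(U)^2\le\|\psi\|^2\,4^{1-s}\,\beta/\zeta .
\]
This is at most $\beta\zeta$ for some $s=O(\log^2d)$. For $d_0$ large enough,
$f$ then satisfies \eqref{eq:isolate}, contradicting $T\in\cR$. This proves the
claim.

Every row of the matrix is the restriction to $y$ of a candidate containing
$i$. By Lemmas~\ref{lem:candidates} and~\ref{lem:rank}, the columns are
therefore determined by their entries in some set of at most $k$ rows. The
lemma of \citet{sauer72} says that a binary matrix with at most $k$ rows, no
$q$ of which are shattered, has at most $\sum_{l<q}\binom kl$ distinct columns.
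So the number of distinct columns is at most
\[
 \sum_{l<\zeta k}\binom kl\le\zeta^{-\zeta k}(1+\zeta)^k
 \le(e/\zeta)^{\zeta k}. \qedhere
\]
\end{proof}

The next lemma adapts the comparison between hitting probabilities and
capacities used by \citet{lyons92} and \citet{benjamini95}.

\begin{lem} \label{lem:capacity}
Let $\mu$ and $\mu'$ be nonnegative weights on a finite set $\Omega$. Under
$\pr_\mu$, let each $\omega\in\Omega$ be inactive independently with probability
$e^{-\mu(\omega)}$, and similarly under $\pr_{\mu'}$. Let
$S_1,\ldots,S_q\subseteq\Omega$, and let $E$ be the event that some $S_a$ is
entirely inactive. Suppose that, for each $a$, the sets $S_a\cap S_b$ take at
most $L$ different values. Suppose also that
$\mu(S_a\cap S_b)\le\mu'(S_a\cap S_b)+\gamma$ for all $a$ and $b$. Then
\[
 \pr_{\mu'}(E)\le Le^\gamma\,\pr_\mu(E).
\]
\end{lem}
\begin{proof}
We may assume $q\ge1$. Let $\pi$ be the law, under $\pr_{\mu'}(\cdot\mid E)$, of
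the least $a$ for which $S_a$ is inactive. For any $V\subseteq\Omega$,
\[
 \pi\{b:S_b\supseteq V\}\le\pr_{\mu'}(V\text{ is inactive}\mid E)
 \le e^{-\mu'(V)}/\pr_{\mu'}(E).
\]
Grouping the indices $b$ by the value $V$ of $S_a\cap S_b$, we get, for each
$a$,
\[
 \sum_b\pi(b)\,e^{\mu'(S_a\cap S_b)}\le L/\pr_{\mu'}(E).
\]
Now let $Z=\sum_a\pi(a)e^{\mu(S_a)}\one_{\{S_a\text{ is inactive}\}}$. Then
$\E_\mu Z=1$ and
\[
 \E_\mu Z^2=\sum_{a,b}\pi(a)\pi(b)\,e^{\mu(S_a\cap S_b)}
 \le Le^\gamma/\pr_{\mu'}(E).
\]
As $Z$ vanishes outside $E$, the Cauchy--Schwarz inequality gives
$\pr_\mu(E)\ge1/\E_\mu Z^2$.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:compare}.}
We first show that
\begin{equation} \label{eq:union}
 |\nu(H_I)-\lambda(H_I)|\le9d\zeta k
 \qquad\text{for all }I\subseteq y\text{ with }|I|\le4d .
\end{equation}
This is approximate inclusion--exclusion \citep{linial90}. Let $\mathsf{T}_d$
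be the Chebyshev polynomial of degree $d$, and put
\[
 z(l)=\frac{4d+1-2l}{4d-1},\qquad
 f=1-\frac{\mathsf{T}_d\big(z(\sum_{g\in I}x_g)\big)}{\mathsf{T}_d(z(0))} .
\]
We have $|z(l)|\le1$ for $1\le l\le4d$, and
$\mathsf{T}_d(z(0))\ge\frac12(1+d^{-1/2})^d\ge1/\zeta$ for $d_0$ large enough.
So $f$ vanishes outside $H_I$ and is within $\zeta$ of 1 on $H_I$. It has
degree at most $d$ and no constant term. It is bounded by 2 on $\{0,1\}^I$, so
M\"obius inversion gives $\|f\|\le2\cdot3^{4d}$. By \eqref{eq:match}, the left
side of \eqref{eq:union} is at most
$\beta\zeta+\zeta\{\lambda(H_I)+\nu(H_I)\}\le9d\zeta k$.

Take $\cS$ and $\cR$ from Lemma~\ref{lem:structure}. Both $\lambda|_y$ and
$\nu|_y$ are supported on $\cS\cup\cR$. We change the weights $h\nu|_y$ into
$h\lambda|_y$, first on $\cS$ and then on $\cR$, and bound the factor by which
the probability of $B_{2d}$ can fall.

On $\cS$, we first lower the weights to $(1-4\zeta)h\lambda|_y$, using
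Lemma~\ref{lem:structure}(a), and then raise them to $h\lambda|_y$. By
\eqref{eq:thin}, the factor is at most $e^{8d\zeta k}$.

The two models now agree on $\cS$, so we may condition on the states of its
members. Consider the bad sets $I\subseteq y$ of size at most $2d$ that meet no
active member of $\cS$, and put $S_I=\cR\cap H_I$. The event $B_{2d}$ occurs
exactly when one of these $S_I$ is entirely inactive. We check the two
hypotheses of Lemma~\ref{lem:capacity}. Since
\[
 S_I\cap S_{I'}=\bigcup_{i\in I,\ g\in I'}\cR_{ig},
\]
Lemma~\ref{lem:structure}(b) allows us to take $L=(e/\zeta)^{4d^2\zeta k}$.
Next, the identity
$\one_{H_I\cap H_{I'}}=\one_{H_I}+\one_{H_{I'}}-\one_{H_{I\cup I'}}$ and
\eqref{eq:union} show that $\lambda$ and $\nu$ differ by at most $27d\zeta k$
on $H_I\cap H_{I'}$. By Lemma~\ref{lem:structure}(a), removing the traces in
$\cS$ changes this difference by at most $4\zeta\lambda(H_I)\le8d\zeta k$. So
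we can take $\gamma=35d\zeta k$.

Apply Lemma~\ref{lem:capacity} on $\Omega=\cR$ with $\mu=h\lambda|_y$ and
$\mu'=h\nu|_y$, and average over the conditioning. The logarithm of the total
factor is at most
\[
 43d\zeta k+4d^2\zeta k\log(e/\zeta).
\]
As $\zeta=d^{-6}$, this is at most $k/d^3$ for $d_0$ large enough. \qed

\paragraph{Proof of Theorem~\ref{thm:stability}.}
Let $q_d=\max\{\eta,\sup_t\pr_{\lambda_t}(B_d)\}$. By \eqref{eq:thin} and
\eqref{eq:eta},
\[
 \pr_{\lambda_t}(B_{d_0})\le\pr_{(1-t)\lambda}(B_{d_0})\le e^{d_0k}\eta,
\]
so $q_{d_0}\le e^{d_0k}\eta$.

Now let $d_0\le d<D$, and take $t\ge0$ and $0\le h\le d^{-2}$ with $t+h\le1$.
The weights $\mu=\lambda_t-h\lambda$ are nonnegative, and
\[
 \lambda_t=\mu+h\lambda,\qquad\lambda_{t+h}=\mu+h\nu .
\]
We generate both models by drawing $y$ from $\pr_\mu$ and intersecting it with
an independent draw from $\pr_{h\lambda}$ or $\pr_{h\nu}$. By \eqref{eq:thin},
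$\pr_\mu(B_d)\le e^{dhk}q_d\le e^{k/d}q_d$. When $y\notin B_d$,
Lemma~\ref{lem:compare} applies. Therefore
\[
 \pr_{\lambda_{t+h}}(B_{2d})
 \le e^{k/d^3}\,\pr_{\lambda_t}(B_{2d})+e^{k/d}q_d .
\]
Any point of $[0,1]$ can be reached from 0 in $d^2$ such steps, and
$\pr_{\lambda_0}(B_{2d})\le\eta$. Hence
\[
 q_{2d}\le e^{k/d}\big(\eta+d^2e^{k/d}q_d\big)\le2d^2e^{2k/d}q_d .
\]
Multiplying these inequalities over $d=d_0,2d_0,\ldots,D/2$ gives
\[
 q_D\le(2D^2)^{\log_2D}\,e^{4k/d_0}\,e^{d_0k}\,\eta=2^{O(k)}\eta,
\]
since $D=O(\log k)$. \qed

\paragraph{Derivation of \eqref{eq:path}.}
Adding weight $h$ to a set $C$ amounts to removing $C$ from $Y$ independently
with probability $1-e^{-h}$. So, for any event $E$,
\begin{align*}
 \frac{d}{dt}\pr_{\lambda_t}(E)
 &=\sum_C\{\nu(C)-\lambda(C)\}\,
   \E_{\lambda_t}\{\one_E(Y\setminus C)-\one_E(Y)\}\\
 &=\E_{\lambda_t}\sum_{\emptyset\ne T\subseteq Y}
   \{\nu|_Y(T)-\lambda|_Y(T)\}\{\one_E(Y\setminus T)-\one_E(Y)\}.
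\end{align*}
The last factor has absolute value at most 1. Integrating over $t$ and
maximising over $E$ gives the result. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
Allow failure probability $\delta/4$ for the initial estimates. Then, with
probability at least $1-\delta$, these estimates are accurate and the
conclusions of Lemmas~\ref{lem:candidates} and~\ref{lem:generalise} and of
Theorem~\ref{thm:reader} all hold. We assume this from now on.

We first bound the integrand of \eqref{eq:path} outside $B_D$. Let
$y\notin B_D$, let $T$ be a nonempty trace of a heavy candidate on $y$, and
choose $i\in T$. Apply Lemma~\ref{lem:interp} to the family consisting of $T$
and the traces of the members of $\cA_i$. It has at most $k+1$ members, so the
resulting polynomial $f$ satisfies $\deg(x_if^2)\le D$. Hence
\[
 \nu|_y(T)\le\nu[x_if^2]\le\lambda[x_if^2]+4\xi\|f\|^2
 =\lambda|_y(T)+4\xi\|f\|^2 .
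\]
Here $\|f\|\le e^{O(\log^2k)}$, and there are at most $n2^k$ such traces. So
the positive part of $\nu|_y-\lambda|_y$ has total mass at most $2^{O(k)}\xi$.
For each $i\in y$ we also have $|\nu[x_i]-\lambda[x_i]|\le4\xi$. The mass of
the negative part on the traces containing $i$ therefore exceeds that of the
positive part by at most $4\xi$. Summing over $i$ gives
\[
 \|\nu|_y-\lambda|_y\|_1\le2^{O(k)}\xi\qquad\text{for }y\notin B_D .
\]
For every $y$, this norm is at most $2nk$. By \eqref{eq:path}, \eqref{eq:eta}
and Theorem~\ref{thm:stability},
\[
 \TV(\pr_\lambda,\pr_\nu)\le2^{O(k)}\xi+2nk\cdot2^{O(k)}\eta\le e^{c_1k}\xi,
\]
where $c_1$ is an absolute constant that does not depend on $A$. Taking
$A=c_1+1$ makes this at most $e^{-k}\le\epsilon/8$. The dropped outputs cost at
most $\epsilon/2$. Rounding each activation probability to within
$\epsilon/(8n2^k)$ costs at most a further $\epsilon/8$. This proves
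\eqref{eq:goal}.

Finally, $|\cC_0|$ and $1/\xi$ are at most $2^{O(k)}$, and
$N\le2^{O(k)}\log(e/\delta)$. Introducing a slack variable for each trace on
each $y_s$ describes $\cK$ by a linear programme of efficient size, and we solve
$|\cC_0|+1$ such programmes. We may take $\beta$ to be a power of $1/2$, losing
a factor of 2, and store all estimates with $O(k)$ bits. Thus every step is
efficient. Since $2^{O(k)}=(2n/\epsilon)^{O(1/\beta)}$, the theorem follows.
\qed

\end{document}
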